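# Uniformity and the formulation of hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a failure of the uniform delta method be repaired by writing the null hypothesis differently? For a single restriction, we show that some formulation has a uniformly normal $t$-ratio if and only if the null hypothesis is uniformly flat at small scales. The same condition characterizes the hypotheses with a Wald statistic that is uniformly $\chi^2_1$ for every asymptotically normal reduced form. If the reduced form is exactly normal, the answer for the Wald statistic depends on the dimension. For hypotheses with finitely many components, flatness remains necessary with two or three parameters, but not with four or more. The cusp $\|y\|=z^2$, $y\in\mathbb R^k$, can be repaired if $k=3$, and cannot be repaired unless $k\equiv3\pmod 4$. For mediation and for overidentifying restrictions with weak instruments, no statistic of the form $nG(T_n)$ is uniformly chi-squared.

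JEL Classification: C10, C12
Key Words: Uniformity, delta method, Wald test, singular hypotheses

## 1 Introduction

A restriction $\phi(\mu)=0$ is usually tested by applying the delta method to $\phi(T_n)$, where $T_n$ is an asymptotically normal estimator of $\mu$. Kasy (2015) traces many failures of uniformity to this step. He shows that the approximation is uniformly valid when the Taylor remainder of $\phi$ is uniformly small relative to the linear term.

This is a condition on the function $\phi$, but a hypothesis does not determine the function used to state it. With a weak instrument the delta method fails for $\mu_1/\mu_2-b$. It is exact for $\mu_1-b\mu_2$, which leads to the test of Anderson and Rubin (1949). We ask which hypotheses can be repaired in this way.

Our first result is that the $t$-ratio can be made uniformly normal exactly when the null hypothesis, and its two sides, look like a hyperplane and two half-spaces in every small ball. For semialgebraic hypotheses, some formulation then satisfies Kasy's condition.

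The Wald statistic is harder, because squaring removes the sign. It could have the right distribution although the remainder is not negligible, a situation of the kind that Kasy calls an "unlikely coincidence." We show that coincidences cannot rescue a hypothesis at a corner or crossing. Nor can they rescue a non-flat hypothesis with finitely many components in two or three dimensions. In four dimensions one does occur: the hypothesis
$$\mu_1^2+\mu_2^2+\mu_3^2=\mu_4^4$$
has a formulation whose ordinary Wald statistic is uniformly $\chi^2_1$ in the normal model. The likelihood ratio statistic for this hypothesis is not.

The proofs exploit the fact that the same function is used at every sample size. Any local limit of a uniformly valid statistic must therefore have an exact distribution at all noise levels simultaneously. This forces the local limit of the hypothesis to lie on the boundary of a convex set, and restricts its curvature.

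Section 2 discusses earlier work. Section 3 introduces the setting and studies local limits. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are collected in Appendix A.

## 2 Literature

The dependence of the Wald test on the formulation was documented by Gregory and Veall (1985). Lafontaine and White (1986) and Breusch and Schmidt (1988) show that rewriting can give the statistic essentially any value in a given sample. Phillips and Park (1988) compare formulations at regular points through Edgeworth expansions. Our question concerns one formulation, fixed in advance, over the whole null hypothesis.

For a given formulation, limits at singular points are derived by Glonek (1993), Dufour, Renault and Zinde-Walsh (2013), and Drton and Xiao (2016). Drton (2009) treats the likelihood ratio, and Andrews and Mikusheva (2016) bound minimum distance statistics using curvature. Like Kasy (2015), these papers analyze particular statistics, whereas we range over all formulations.

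The closest impossibility results are those of Hirano and Porter (2012), for directionally differentiable functions, and Bei and Navjeevan (2026), for degenerate gradients. Their results on estimation impose a requirement at every local parameter value. We impose one only under the null, where similar tests can exist despite a singularity (Andrews, 2012). We also assume no expansion of $\phi$ at singular points.

Several tools come from analysis. Our flatness condition is a two-sided version of that of Reifenberg (1960), with vanishing constant. Rescaling arguments, and the passage from a power rate of flatness to Hölder normals, are standard there; see David, Kenig and Toro (2001). An exception beginning in dimension four also occurs in the classification of uniform measures by Kowalski and Preiss (1987). Their example is a cone, which Theorem 2 excludes in our problem. Our local limits are Young measures (Ball, 1989), and Lemma 6 uses the oscillation device of convex integration (Dacorogna and Marcellini, 1999). The case $R=0$ of Lemma 5 is the kernel appearing in Pitman (1975).

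## 3 Preliminaries

Throughout, $d\ge2$, $Z\sim\mathcal N(0,I_d)$, and $U$ is uniform on the unit sphere of $\mathbb R^d$. We write $x_{(q)}$ for the first $q$ coordinates of $x$, $B(m,r)$ for an open ball, and $D\phi$ for the gradient of $\phi$.

The hypothesis is given by a continuous function $\phi_0:\mathbb R^d\to\mathbb R$ with nonempty zero set $N$. The parameter $\mu$ ranges over a dense, relatively open subset $M$ of $N$, the regular points.

**Definition 1 (Formulation).** A formulation is a continuous function $\phi:\mathbb R^d\to\mathbb R$ such that

1. $\operatorname{sign}\phi=\operatorname{sign}\phi_0$;
2. $\phi$ is continuously differentiable on an open set $O$ of full Lebesgue measure with $O\cap N=M$;
3. $D\phi\ne0$ on $M$.

We assume that $\phi_0$ is itself a formulation. Uniform convergence in distribution means that the supremum over $\mu\in M$ of the bounded Lipschitz distance tends to zero.

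**Assumption 1 (Reduced form).** $S_n=\sqrt n(T_n-\mu)$ converges uniformly in distribution to $\mathcal N(0,I_d)$.

The *normal model* is the case where $S_n\sim\mathcal N(0,I_d)$ exactly. Put $w_\phi=\phi/\|D\phi\|$ at points of $O$ with nonzero gradient, and $w_\phi=0$ elsewhere. Kasy's normalized statistic, the $t$-ratio and the Wald statistic are
$$X_n=\frac{\sqrt n\,\phi(T_n)}{\|D\phi(\mu)\|},\qquad \widehat X_n=\sqrt n\,w_\phi(T_n),\qquad W_n=\widehat X_n^2.$$
In this setting his sufficient condition is
$$\sup_{m\in M,\ 0<\|t-m\|\le r}\frac{|\phi(t)-D\phi(m)\cdot(t-m)|}{\|D\phi(m)\|\,\|t-m\|}\to0\quad\text{as }r\to0.\tag{1}$$

**Remarks:**

- The delta method is pointwise valid on $M$ for every formulation, so only uniformity is at issue.
- A known nonsingular covariance matrix reduces to the identity by a linear change of coordinates.
- As in Kasy (2015), $\phi$ may not depend on $n$, and we study convergence of the whole distribution. Our negative results do not rule out conservative tests.

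**Definition 2 (Uniform flatness).** For $m\in N$, let $\beta(m,r)$ be the least $\epsilon\ge0$ for which there is a unit vector $u$ such that
$$\operatorname{sign}\phi_0(t)=\operatorname{sign}\big(u\cdot(t-m)\big)\quad\text{whenever } t\in B(m,r),\ |u\cdot(t-m)|>\epsilon r.$$
The hypothesis is uniformly flat if $\bar\beta(r)=\sup_{m\in N}\beta(m,r)\to0$ as $r\to0$.

Formulations can oscillate rapidly, so their local limits can be randomized. A *kernel* $\nu$ is a measurable family of probability measures $\nu_x$ on $[0,\infty]$, indexed by $x\in\mathbb R^d$. Write $\nu_x(g)=\int g\,d\nu_x$. Kernels converge if the functions $x\mapsto\nu_x(g)$ converge weak-$*$ in $L^\infty$ for every $g\in C[0,\infty]$. We identify a function with its kernel of point masses.

**Definition 3 (Pivotal set).** For $1\le q\le d$, $V_q(\nu)$ is the set of $h\in\mathbb R^d$ such that
$$E\,\nu_{h+\sigma Z}(g)=E\,g(\sigma\|Z_{(q)}\|)\quad\text{for all }\sigma>0,\ g\in C[0,\infty].\tag{2}$$

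The first lemma connects uniform convergence with these sets. It holds for any closed set $N$ and dense subset $M$.

**Lemma 1 (Local limits).** Let $w:\mathbb R^d\to[0,\infty)$ be Borel and let $c:M\to(0,\infty)$. Suppose that $\sqrt n\,w(T_n)/c(\mu)$ converges uniformly to $\|Z_{(q)}\|$ in the normal model. For $m_j\in M$ and $\sigma_j\to0$, set
$$w_j(x)=\frac{w(m_j+\sigma_jx)}{\sigma_jc(m_j)},\qquad N_j=\frac{N-m_j}{\sigma_j}.$$
Along a subsequence, $w_j$ converges to a kernel $\nu$, and $\operatorname{dist}(\cdot,N_j)\to\operatorname{dist}(\cdot,N_\infty)$ locally uniformly for a closed set $N_\infty\subset V_q(\nu)$.

**Lemma 2 (Shape of pivotal sets).** Let $V=V_q(\nu)$ be nonempty.

1. $V$ is the common zero set of a family of real-analytic functions on $\mathbb R^d$.
2. For $h\in V$ and almost every $r>0$, $E\,\nu_{h+rU}$ is the law of $r\|U_{(q)}\|$. For almost every $x$, $\nu_x$ is concentrated on $[0,\operatorname{dist}(x,V)]$. For all $h\in V$ and $r>0$, $\operatorname{dist}(h+rU,V)$ stochastically dominates $r\|U_{(q)}\|$.
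3. A cone with vertex $0$ contained in $V$ spans at most $d-q$ dimensions.
4. Let $q=1$. If $V$ contains an open piece of a hyperplane, it equals that hyperplane. If $\mathbb R^d\setminus V$ is disconnected, then $V=\partial K$ for a closed convex set $K$ with nonempty interior and connected complement. In that case some nonempty relatively open $A\subset V$ is an analytic hypersurface.

By part 2, a draw from $\nu_x$ cannot exceed the distance from $x$ to $V$. Curvature governs how often it equals that distance.

**Lemma 3 (Curvature).** Let $V=\partial K$ and $A$ be as in Lemma 2.4. Let $e(h)$ be the outer unit normal at $h\in A$ and $\kappa_i(h)\ge0$ the principal curvatures. Define
$$J(h,r)=\prod_{i=1}^{d-1}(1+r\kappa_i(h)),\qquad a(h,r)=\nu_{h+re(h)}(\{|r|\}).$$
After shrinking $A$, there is an $r_0>0$ such that, for almost every $(h,r)\in A\times(0,\infty)$,
$$a(h,r)\sqrt{J(h,r)}+a(h,-r)\sqrt{J(h,-r)}=2\quad\text{if }r<r_0,\tag{3}$$
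$$a(h,r)\sqrt{J(h,r)}=2\quad\text{if }r\max_i\kappa_i(h)>1.\tag{4}$$

**Lemma 4 (Limits of non-flat hypotheses).** Suppose the hypothesis is not uniformly flat, but for some formulation $X_n^2$ or $W_n$ converges uniformly to $\chi^2_1$ in the normal model. Then there are $m_j\in M$ and $\sigma_j=n_j^{-1/2}$, with $n_j$ increasing integers, for which the limits in Lemma 1 satisfy
$$0\in N_\infty=V_1(\nu)=\partial K.$$
Here $K$ is as in Lemma 2.4 and is not a half-space. Moreover, $\operatorname{sign}\phi_0(m_j+\sigma_jx)$ converges to one sign in the interior of $K$ and to the opposite sign outside $K$.

## 4 Uniformly valid formulations

We can now say which hypotheses can be repaired.

**Theorem 1 (Characterization).** The following are equivalent.

1. The hypothesis is uniformly flat.
2. For some formulation, $X_n\to\mathcal N(0,1)$ uniformly in the normal model.
3. For some formulation, $\widehat X_n\to\mathcal N(0,1)$ uniformly in the normal model.
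4. For some formulation, $W_n\to\chi^2_1$ uniformly for every reduced form satisfying Assumption 1.

If $\phi_0$ is semialgebraic, they are also equivalent to the existence of a formulation satisfying (1).

One formulation serves all these purposes, namely a smoothed version of the signed distance to $N$.

Statement 4 asks for validity for all reduced forms. The remaining results ask for it only in the normal model. The next theorem covers any number of restrictions and any statistic of the form $nG(T_n)$, including Wald, score and likelihood ratio statistics.

**Theorem 2 (Tangent cones).** Let $N\subset\mathbb R^d$ be closed, $M$ dense in $N$, $G\ge0$ Borel, and $1\le q\le d$. Suppose that $nG(T_n)\to\chi^2_q$ uniformly in the normal model. Then for every $m\in N$ the cone
$$\Gamma(m)=\{v:\operatorname{dist}(m+\sigma v,N)=o(\sigma)\text{ as }\sigma\downarrow0\}$$
spans at most $d-q$ dimensions.

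This does not exclude singularities with small tangent cones, such as cusps. For those the dimension matters.

**Theorem 3 (Necessity of flatness for the Wald statistic).** Assume one of the following.

1. $d=2$.
2. $d=3$ and $N$ has finitely many connected components.
3. There are $c,r_1>0$ such that $\{\phi_0>0\}$ and $\{\phi_0<0\}$ each have volume at least $cr^d$ in $B(m,r)$, for all $m\in N$ and $r\le r_1$.

Then some formulation has $W_n\to\chi^2_1$ uniformly in the normal model if and only if the hypothesis is uniformly flat.

**Theorem 4 (Cusps).** Let $\phi_0(y,z)=\|y\|-z^2$ on $\mathbb R^k\times\mathbb R$, with $M=N\cap\{y\ne0\}$.

1. If $k=3$, some formulation has $W_n\to\chi^2_1$ uniformly in the normal model. This remains true if unrestricted coordinates are added.
2. If $k\not\equiv3\pmod4$, no formulation has this property.

The cusp is connected and semialgebraic, and it is not flat at the origin. The dimension bound in Theorem 3 is therefore sharp. We do not decide the cases $k=7,11,\dots$.

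Part 1 rests on two lemmas. Near its tip the cusp looks like a cylinder over a sphere, and spheres in $\mathbb R^3$ admit an exact randomized pivot. For $R,\rho>0$ write $\rho=2jR+\rho'$, with $j\ge0$ an integer and $0\le\rho'<2R$, and define the probability measure
$$\Lambda_{R,\rho}=\frac{2R}{\rho}\sum_{i=1}^{j}\delta_{\rho-(2i-1)R}+\frac{\rho'}{\rho}\,\delta_{|\rho'-R|}.\tag{5}$$
Let $\Lambda_{0,\rho}$ be uniform on $[0,\rho]$.

**Lemma 5 (A pivot for spheres).** Let $Z'\sim\mathcal N(0,I_3)$, $\|h\|=R\ge0$ and $\sigma>0$. Then $E\,\Lambda_{R,\|h+\sigma Z'\|}$ is the law of $\sigma|Z_1|$.

The second lemma replaces randomization by a choice of formulation.

**Lemma 6 (Removing randomization).** Let $\nu$ be a kernel such that $\nu_t$ is concentrated on $(0,|w_{\phi_0}(t)|]$ for almost every $t$, and is the point mass at $|w_{\phi_0}(t)|$ in a neighborhood of $M$. Then there is a formulation $\phi$, equal to $\phi_0$ near $M$, such that
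$$\Big|E\,g\big(|w_\phi(m+\sigma Z)|/\sigma\big)-E\int g(s/\sigma)\,\nu_{m+\sigma Z}(ds)\Big|\le\sigma$$
for all $m\in N$, $0<\sigma\le1$, and 1-Lipschitz $g$ with $|g|\le1$.

**Remarks:**

- Theorem 4.1 extends immediately to reduced forms for which $S_n$ converges uniformly in total variation. By Theorem 1, it cannot extend to all those satisfying Assumption 1.
- The formulation in Theorem 4.1 oscillates rapidly. It shows where the impossibility results end, and we do not propose it for empirical work.

## 5 Applications

### 5.1 Stylized examples

Each of the following polynomials has zero gradient at the origin of $\mathbb R^2$.

- $t_2^3-t_1^4$ can be repaired. It has the same sign as $t_2-|t_1|^{4/3}$, whose gradient is uniformly Hölder continuous and has norm at least one. Hence (1) holds for that formulation.
- $t_1t_2$, the hypothesis of no mediation, cannot be repaired. Here $\Gamma(0)$ spans $\mathbb R^2$, so Theorem 2 excludes every statistic $nG(T_n)$.
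- $t_2^2-t_1^3$ has a half-line as tangent cone, so Theorem 2 allows $q=1$. It is not flat, however, and Theorem 3 excludes every Wald statistic.

### 5.2 Weak instruments

Let $\mu=(\mu_Y,\mu_D)\in\mathbb R^{2k}$, $k\ge2$, collect the reduced-form coefficients of an outcome and a treatment on $k$ instruments. For a specified coefficient $b$, the hypothesis $\mu_Y=b\mu_D$ is linear, which is why the Anderson–Rubin formulation works.

The overidentifying restriction says only that $\mu_Y$ and $\mu_D$ are linearly dependent. This set is a cone containing every coordinate axis. By Theorem 2, no statistic $nG(T_n)$ is uniformly $\chi^2_q$ for any $q\le d$, whatever the known covariance matrix. The same cone, with extra free coordinates, arises when one coefficient is tested and that of a second endogenous regressor is unrestricted. The conclusion therefore also holds for such subvector tests.

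### 5.3 Moment inequalities

The boundary of the hypothesis $\mu_1,\mu_2\ge0$ is the zero set of $\min(t_1,t_2)$. It is not flat, so no formulation has a uniformly normal $t$-ratio.

Kasy (2015) shows that the pointwise limit $\frac12\delta_0+\frac12\chi^2_1$ of the likelihood ratio statistic is not uniform on this boundary. In fact no statistic $nG(T_n)$ has this uniform limit. The proofs of Lemma 1, Lemma 2.1–2.3 and Theorem 2 apply unchanged with $\max(Z_1,0)$ and $\max(U_1,0)$ in place of $|Z_1|$ and $|U_1|$, and $\Gamma(0)$ spans $\mathbb R^2$.

### 5.4 Minimum distance statistics

The statistic $n\operatorname{dist}(T_n,N)^2$ does not depend on the formulation, and is often preferred for that reason. Consider the cusp with $k=3$ and parameters $(y_n,z_n)\in M$ such that $\sqrt n\,z_n^2\to0$. The rescaled hypothesis converges to a line, so the statistic converges to $\chi^2_3$. A nominal 5% test based on the pointwise limit $\chi^2_1$ has limiting rejection probability of about 28%. The Wald test of Theorem 4 has limiting rejection probability 5% along every null sequence.

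## 6 Conclusion

A failure of the uniform delta method can come from the function or from the hypothesis, and uniform flatness separates the two cases. A flat hypothesis can always be rewritten so that the usual approximations hold uniformly. For a non-flat hypothesis, the $t$-ratio cannot be repaired, and the Wald statistic can be repaired only for special reduced forms. Among semialgebraic hypotheses in the normal model, such exceptions exist exactly in dimensions $d\ge4$. Their full classification remains open.

## A Proofs

**Proof of Lemma 1:**
Since $0\in N_j$, the distance functions converge along a subsequence by Arzelà–Ascoli. Any sequence of kernels has a convergent subsequence by the Banach–Alaoglu and Riesz theorems, because $[0,\infty]$ is compact.

Let $\tau_j\to0$, $\mu_j\in M$ and $n_j=\lceil\tau_j^{-2}\rceil$. The total variation distance between $\mathcal N(\mu_j,\tau_j^2I)$ and $\mathcal N(\mu_j,I/n_j)$ tends to zero. Hence $w(\mu_j+\tau_jZ)/(\tau_jc(\mu_j))\to\|Z_{(q)}\|$ in distribution.

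Given $h\in N_\infty$, choose $h_j\to h$ with $\mu_j=m_j+\sigma_jh_j\in M$. Let $c_*\in[0,\infty]$ be a limit point of $c(\mu_j)/c(m_j)$. For each $\sigma>0$, the law of $w_j(h_j+\sigma Z)$ converges to $E\,\nu_{h+\sigma Z}$, since the normal densities converge in $L^1$. Taking $\tau_j=\sigma\sigma_j$ shows that this limit is the law of $c_*\sigma\|Z_{(q)}\|$.

For $h=0$ we can take $h_j=0$ and $c_*=1$. Applying a kernel does not increase total variation distance. For general $h$, the distance between the laws of $c_*\|Z_{(q)}\|$ and $\|Z_{(q)}\|$ is therefore at most that between $\mathcal N(h,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$. Letting $\sigma\to\infty$ gives $c_*=1$. $\square$

**Proof of Lemma 2:**

*Part 1.* The left side of (2) is a Gaussian convolution of a bounded function, so it is analytic in $h$. In particular, if $V$ contains an open piece of a connected analytic submanifold, it contains the whole submanifold.

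*Part 2.* In polar coordinates, (2) reads
$$\int_0^\infty\Big[E\,\nu_{h+rU}(g)-E\,g(r\|U_{(q)}\|)\Big]r^{d-1}e^{-r^2/2\sigma^2}dr=0\quad\text{for all }\sigma>0.$$
Uniqueness of Laplace transforms, applied to a countable dense set of $g$, gives the first claim. It implies that $\nu_x$ is concentrated on $[0,\|x-h\|]$ for almost every $x$. Using a countable dense set of $h\in V$ gives the second claim. These two claims give the third for almost every $r$, and continuity extends it to every $r$. In particular $V\ne\mathbb R^d$.

*Part 3.* Let $v_1,\dots,v_p$ be linearly independent unit vectors in the cone, and let $P$ be the orthogonal projection onto their span. By part 1 the lines $\mathbb Rv_i$ lie in $V$. Thus, for some $c>0$,
$$\operatorname{dist}(U,V)^2\le1-\max_i(v_i\cdot U)^2\le1-c\|PU\|^2.$$
The probability that $\operatorname{dist}(U,V)^2\ge1-\epsilon$ is therefore $O(\epsilon^{p/2})$. The probability that $\|U_{(q)}\|^2\ge1-\epsilon$ is of exact order $\epsilon^{(d-q)/2}$. Part 2 gives $p\le d-q$.

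*Part 4.* Suppose $V$ contains a piece of a hyperplane $H$, and hence all of $H$. For $h\in H$ we have $\operatorname{dist}(h+rU,V)\le\operatorname{dist}(h+rU,H)$, and the right side has the law of $r|U_1|$. Part 2 forces equality almost surely, for every $r$. So $V=H$, and we can take $K$ to be a half-space.

Now suppose that $V$ contains no hyperplane and has disconnected complement. Let $K$ be its closed convex hull. For $h\in V$ and $r>1$, part 2 provides a unit vector $u_r$ with $\operatorname{dist}(h+ru_r,V)\ge r-1/r$. Squaring gives
$$u_r\cdot(v-h)\le\frac{\|v-h\|^2+2}{2r}\quad\text{for all }v\in V.$$
A limit point of $u_r$ as $r\to\infty$ defines a supporting hyperplane at $h$. Thus $V\subset\partial K$.

Proper closed subsets of one hyperplane, or of two parallel hyperplanes, do not disconnect $\mathbb R^d$. So $K$ has interior and is not a slab. Its complement is a union of open half-spaces, and any two with nonparallel boundaries meet, so the complement is connected. A point of $\partial K\setminus V$ would connect it to the interior of $K$. Hence $V=\partial K$.

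Finally, take a nonzero analytic function vanishing on $V$, and a partial derivative of least order that does not vanish identically on $V$. Some derivative of one order less then vanishes on $V$ and has nonzero gradient at a point of $V$. Near that point $V$ lies in an analytic hypersurface. Since $\partial K$ is a topological $(d-1)$-manifold, invariance of domain shows that the two coincide locally. $\square$

**Proof of Lemma 3:**
By convexity, $h$ is the unique point of $V$ nearest to $h+re(h)$, for all $r>0$. Shrink $A$ and choose $r_0$ so that the same holds for $h-re(h)$ when $r<r_0$, and so that $r_0\kappa_i<1$ on $A$.

Let $\mathcal G$ be the open set of pairs $(h,r)$ in (3), or that in (4). For $\zeta\in C_c(\mathcal G)$ and $\eta>0$, put
$$I_\eta=\int_A\int_{\mathbb R^d}\zeta(h,\|x-h\|)\;\nu_x\big([\|x-h\|-\eta,\infty]\big)\,dx\,dh.$$
Let $p=d-1$, and let $\omega$ be the volume of the unit ball of $\mathbb R^p$. We compute the limit of $I_\eta/(\omega(2\eta)^{p/2})$ as $\eta\to0$ in two ways.

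First use polar coordinates about $h$. By Lemma 2.2, for almost every $r$ the integral of the $\nu_x$ term over the sphere of radius $r$ is the area of two caps of height $\eta$. This area is asymptotic to $2\omega(2r\eta)^{p/2}$. The limit is therefore
$$2\iint\zeta(h,r)\,r^{p/2}\,dh\,dr.$$

Next, integrate over $h$ first:
$$I_\eta=\iint\Big(\int_{\{h\in A:\ \|x-h\|\le s+\eta\}}\zeta(h,\|x-h\|)\,dh\Big)\,\nu_x(ds)\,dx.$$
Since $s\le\operatorname{dist}(x,V)$, only pairs with $\|x-h\|\le\operatorname{dist}(x,V)+\eta$ contribute. By compactness, for small $\eta$ every contributing $x$ has the form $h_0\pm re(h_0)$, with $(h_0,r)$ in a fixed compact subset of $\mathcal G$. In principal coordinates $\xi$ at $h_0$,
$$\|x-h\|^2=r^2+\sum_i(1\pm r\kappa_i)\xi_i^2+O(\|\xi\|^3).$$
In case (4) the minus sign does not occur, since this expansion shows that $h_0$ is then not a nearest point. In the remaining cases the minimum over $h$ is unique and nondegenerate, uniformly on the compact set.

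The inner integral divided by $\omega(2\eta)^{p/2}$ is therefore bounded. It tends to $0$ if $s<r$, and to $\zeta(h_0,r)r^{p/2}J(h_0,\pm r)^{-1/2}$ if $s=r$. Since $dx=J(h_0,\pm r)\,dh_0\,dr$, dominated convergence gives the limit
$$\sum_\pm\iint\zeta(h,r)\,r^{p/2}\,a(h,\pm r)\sqrt{J(h,\pm r)}\,dh\,dr,$$
with only the plus sign in case (4). As $\zeta$ is arbitrary, (3) and (4) follow. $\square$

**Proof of Lemma 4:**
There are $\epsilon\in(0,1/5)$, $\tilde m_j\in N$ and $r_j\to0$ with $\beta(\tilde m_j,r_j)>5\epsilon$. Choose $m_j\in M$ within $\epsilon r_j$ of $\tilde m_j$, and a power of two $r_j'\in[2r_j,4r_j)$. Definition 2 gives $\beta(m_j,r_j')>\epsilon$. Since $D\phi_0(m_j)\neq0$, we have $\beta(m_j,r)\to0$ as $r\to0$. So there is a power of two $\sigma_j<r_j'$ with
$$\beta(m_j,\sigma_j)\le\epsilon<\beta(m_j,2\sigma_j).\tag{6}$$
Along a subsequence the numbers $n_j=\sigma_j^{-2}$ are increasing integers. Apply Lemma 1 with $(w,c)=(|\phi|,\|D\phi\|)$ or $(|w_\phi|,1)$, and put $V=V_1(\nu)$.

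A compact connected set disjoint from $N_\infty$ is eventually disjoint from $N_j$. Along a further subsequence, $\operatorname{sign}\phi_0(m_j+\sigma_jx)$ thus converges locally uniformly to a constant on each component of $\mathbb R^d\setminus N_\infty$.

By Lemma 2.1, $V$ is nowhere dense. The first inequality in (6) then shows that both signs occur outside $V$, so its complement is disconnected. Lemma 2.4 gives $V=\partial K$, with opposite signs on the two sides. This implies $N_\infty=V$. If $K$ were a half-space, we would have $\beta(m_j,2\sigma_j)\to0$, contradicting (6). $\square$

**Proof of Theorem 1:**

*Statement 1 implies 2, 3 and 4.* Let $f=\operatorname{sign}(\phi_0)\operatorname{dist}(\cdot,N)$, which is 1-Lipschitz. Let $u(m,r)$ attain $\beta(m,r)$. If $\beta(m,r)\le1/4$, then within $B(m,r)$ the set $N$ lies in a slab, and $f$ has opposite signs on the two sides of the slab. Therefore
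$$|f(t)-u(m,r)\cdot(t-m)|\le r\beta(m,r)\quad\text{for }t\in B(m,r/4).\tag{7}$$
Given $m_j\in N$ and $\sigma_j\to0$, choose $L_j\to\infty$ with $L_j\bar\beta(L_j\sigma_j)\to0$. By (7), along a subsequence there is a unit vector $u$ such that
$$f(m_j+\sigma_jx)/\sigma_j\to u\cdot x\quad\text{locally uniformly.}\tag{8}$$

Off $N$ there is a smooth function $\varrho$ with bounded gradient and $c|f|\le\varrho\le|f|/2$, for some $c>0$ (Stein, 1970, Chapter VI, Theorem 2). Let $\psi$ be a smooth even probability density supported in the unit ball. Put $\phi=0$ on $N$ and
$$\phi(t)=\int f(x)\,\varrho(t)^{-d}\,\psi\big((x-t)/\varrho(t)\big)\,dx\quad\text{for }t\notin N.$$
Then $\phi$ is smooth off $N$ and $|\phi-f|\le|f|/2$. So $\phi$ is continuous and has the sign of $\phi_0$. This averaging reproduces affine functions, and the $t$-gradient of its weight function has $L^1$ norm $O(1/\varrho(t))$. Hence, for every affine $\ell$ and $t\notin N$,
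$$|\phi(t)-\ell(t)|+|f(t)|\,\|D\phi(t)-D\ell\|\le C\sup_{B(t,|f(t)|)}|f-\ell|.\tag{9}$$

Let $m\in M$ and $u_m=D\phi_0(m)/\|D\phi_0(m)\|$. If $m_j\to m$, the vector in (8) must be $u_m$, because $\phi_0$ is continuously differentiable near $m$. Taking $m_j=m$ and using (9) shows that $\phi$ is differentiable at $m$ with gradient $u_m$. If $t_j\to m$ with $t_j\notin N$, take $m_j\in N$ nearest to $t_j$ and $\sigma_j=|f(t_j)|$. Then (8) and (9) give $D\phi(t_j)\to u_m$. Since $u_m$ is continuous on $M$, $\phi$ is a formulation, with $\|D\phi\|=1$ on $M$.

Now let $\mu_n\in M$. By (8) and (9), every subsequence has a further subsequence along which
$$\sqrt n\,\phi(\mu_n+x/\sqrt n)\to u\cdot x,\qquad D\phi(\mu_n+x/\sqrt n)\to u,$$
locally uniformly on $\{u\cdot x\ne0\}$. Under Assumption 1, the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) shows that $X_n$ and $\widehat X_n$ converge to $u\cdot Z\sim\mathcal N(0,1)$.

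*Statement 2 or 3 implies 1.* Suppose flatness fails, and apply Lemma 4. The probability that $\phi_0(m_j+\sigma_jZ)$ has the sign belonging to the interior of $K$ tends to $P(Z\in K)$. This is less than $1/2$, because $K$ is a proper closed subset of a half-space with $0$ on its boundary. Neither $X_n$ nor $\widehat X_n$ can have that sign outside this event, which contradicts a standard normal limit.

*Statement 4 implies 1.* Suppose flatness fails, and apply Lemma 4 to $W_n$. By Lemma 2.4 the curvatures do not vanish identically on $A$. Taking $r$ large in (4) gives $0<a(h,r)<1$ on a set of positive measure. So $\nu_x$ fails to be a point mass on a set of positive measure. With $g=\arctan$, it follows that
$$c_1=E\inf_{b\in\mathbb R}\int|g(s)-b|\,\nu_Z(ds)>0.$$

Let $\tilde Z$ be an independent copy of $Z$, and let $Z^\epsilon=Z+\epsilon\tilde Z$. The pair $(Z,Z^\epsilon)$ has a density on $\mathbb R^{2d}$. Approximating this density and the test function by sums of products shows that $(w_j(Z),w_j(Z^\epsilon))$ converges in law to $E[\nu_Z\otimes\nu_{Z^\epsilon}]$.

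Let $S_j^\epsilon$ be whichever of $Z$ and $Z^\epsilon$ gives the larger value of $w_j$. Using $\max(a,b)=(a+b+|a-b|)/2$ and $0\in V_1(\nu)$, we obtain
$$\lim_jE\,g(w_j(S_j^\epsilon))\ge E\,g(|Z_1|)+c_1/2\quad\text{for every }\epsilon>0.$$
Let $\epsilon_j\to0$ so slowly that the excess is eventually at least $c_1/4$. Define $S_n=S_j^{\epsilon_j}$ when $(n,\mu)=(n_j,m_j)$, and $S_n=Z$ otherwise. This satisfies Assumption 1. But $W_{n_j}=w_j(S_j^{\epsilon_j})^2$ does not converge to $\chi^2_1$, a contradiction.

*The semialgebraic case.* Condition (1) implies statement 2 by Theorem 2 of Kasy (2015). Conversely, assume flatness. By the Tarski–Seidenberg theorem $\bar\beta$ is semialgebraic. A semialgebraic function tending to $0$ at $0$ is $O(r^\gamma)$ for some $\gamma>0$ (Bochnak, Coste and Roy, 1998, Section 2.6).

Compare signs at the point at distance $r/4$ from $m$ in the direction $u(m,r)-u(m,r/2)$. This gives
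$$\|u(m,r)-u(m,r/2)\|\le8\max\{\bar\beta(r),\bar\beta(r/2)\}.$$
Summing over dyadic scales gives $\|u(m,r)-u_m\|=O(r^\gamma)$, uniformly in $m\in M$. By (7) and (9),
$$|\phi(t)-u_m\cdot(t-m)|=O(\|t-m\|^{1+\gamma})$$
uniformly in $m\in M$, which implies (1). $\square$

**Proof of Theorem 2:**
Take $\sigma_j\to0$ and $m_j\in M$ with $\|m_j-m\|\le\sigma_j^2$. Lemma 1, with $w=\sqrt G$ and $c=1$, gives $\Gamma(m)\subset N_\infty\subset V_q(\nu)$. Now apply Lemma 2.3. $\square$

**Proof of Theorem 3:**
Sufficiency follows from Theorem 1. For necessity, suppose flatness fails, and take $\nu$ and $K$ from Lemma 4. Since $a\le1$ and $J$ is continuous, (3) gives
$$\sqrt{J(h,r)}+\sqrt{J(h,-r)}\ge2\quad\text{for }h\in A,\ 0<r<r_0.\tag{10}$$

*Case 1.* By strict concavity of the square root, (10) forces $\kappa_1=0$ on $A$. By Lemma 2.4, $\partial K$ is a line, a contradiction.

*Case 2.* The inequality between arithmetic and geometric means gives $\sqrt{J(h,\pm r)}\le1\pm r(\kappa_1+\kappa_2)/2$, with equality only if $\kappa_1=\kappa_2$. By (10), every point of $A$ is umbilic. So $A$ contains a piece of a plane or of a sphere. A plane is excluded as before.

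By Lemma 2.1, $\partial K$ then contains the entire sphere. The supporting planes of $K$ at its points are its tangent planes, so $K$ is a ball. Choose $L$ with $K\subset B(0,L)$. For large $j$, $N_j$ misses $\partial B(0,L)$. The component of $N$ containing the regular point $m_j$ therefore has diameter in $(0,2L\sigma_j]$. This is impossible with finitely many components.

*Case 3.* Convergence of the signs gives $\operatorname{vol}(K\cap B(0,L))\ge cL^d$ for all $L$. As $L\to\infty$, the sets $K/L$ decrease to a closed convex cone $\Gamma\ne\mathbb R^d$. It has positive volume, and hence nonempty interior.

Let $\nu^L_x$ be the law of $s/L$ when $s\sim\nu_{Lx}$, so that $V_1(\nu^L)=\partial K/L$. Let $\nu^\infty$ be a subsequential limit. Every point of $\partial\Gamma$ is a limit of points of $\partial K/L$, so passing to the limit in (2) gives $\partial\Gamma\subset V_1(\nu^\infty)$. By Lemma 2.3, $\partial\Gamma$ lies in a hyperplane, and so $\Gamma$ is a half-space. Since $\Gamma\subset K$ and $0\in\partial K$, we get $K=\Gamma$, a contradiction. $\square$

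**Proof of Theorem 4:**

*Part 1.* Here $|w_{\phi_0}(y,z)|=\big|\|y\|-z^2\big|/\sqrt{1+4z^2}$. Let $\nu_{(y,z)}$ be the image of $\Lambda_{z^2,\|y\|}$ under division by $\sqrt{1+4z^2}$. Any additional coordinates are ignored.

Formula (5) shows that $\Lambda_{R,\rho}$ is the point mass at $|\rho-R|$ when $\rho<2R$. It is concentrated on $(0,|\rho-R|]$ unless $\rho$ is an odd multiple of $R$. So Lemma 6 applies. Formula (5) also shows that $\Lambda$ commutes with rescaling and is weakly continuous on $\{R\ge0,\rho>0\}$, with a Riemann sum giving the limit as $R\to0$.

Let $\sigma=n^{-1/2}$ and $\mu_n=(y_n,z_n)\in M$. Write $T_n=(y,z)=(y_n+\sigma Z',z_n+\sigma Z_4)$, and draw $s$ from $\nu_{T_n}$. By Lemma 6 it suffices to show that $s/\sigma\to|Z_1|$ in distribution. Passing to subsequences, assume $z_n^2/\sigma\to R\in[0,\infty]$.

If $R<\infty$, we may also assume $y_n/\sigma\to h$, where $\|h\|=R$. Then $z\to0$, $z^2/\sigma\to R$ and $\|y\|/\sigma\to\|h+Z'\|$. The law of $s/\sigma$ tends to $E\,\Lambda_{R,\|h+Z'\|}$, which is the law of $|Z_1|$ by Lemma 5.

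If $R=\infty$, then $\sigma/\|y_n\|\to0$ and $\sigma/|z_n|\to0$. Thus $\|y\|/z^2\to1$, and eventually $s=|w_{\phi_0}(T_n)|$. Moreover,
$$\phi_0(T_n)/\sigma=D\phi_0(\mu_n)\cdot Z+o_P(1).$$
The gradient norms at $T_n$ and $\mu_n$ are at least one, and their ratio tends to one. Again $s/\sigma\to|Z_1|$.

*Part 2.* Suppose such a formulation exists. Apply Lemma 1 at $m_j=(\sigma_jh,\sqrt{\sigma_j})$, where $h\in\mathbb R^k$ is a unit vector. After a translation we obtain a kernel $\nu$ with $V_1(\nu)\supset\{\|y\|=1\}\times\mathbb R$.

Let $Z'\sim\mathcal N(0,I_k)$. For a unit vector $h$ and fixed $\sigma$ and $g$, the bounded function $z\mapsto E\,\nu_{(h+\sigma Z',z)}(g)$ has a constant Gaussian convolution. It therefore equals $E\,g(\sigma|Z_1|)$ almost everywhere. By separability and continuity, almost every $z$ works for all $(h,\sigma,g)$ at once. Fix such a $z$ for which the support bound of Lemma 2.2 also holds, and average over the directions of $y$. We obtain laws $\bar\nu_\rho$, concentrated on $[0,|\rho-1|]$ for almost every $\rho$, such that
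$$E\,\bar\nu_{\|h+\sqrt\tau Z'\|}(g)=E\,g(\sqrt\tau|Z_1|)\quad\text{for all }\tau>0.\tag{11}$$

Let $\alpha=k/2-1$, and let $I_\alpha$ and $K_\alpha$ be the modified Bessel functions. For $\rho>1$ and $\lambda>0$, the density $p_\tau$ of $\|h+\sqrt\tau Z'\|$ satisfies
$$\int_0^\infty e^{-\lambda^2\tau/2}p_\tau(\rho)\,d\tau=2\rho^{\alpha+1}I_\alpha(\lambda)K_\alpha(\lambda\rho).$$
This is the Green function of the Bessel process (Borodin and Salminen, 2002, Appendix 1). The same transform of the density of $\sqrt\tau|Z_1|$ at $s$ is $2e^{-\lambda s}/\lambda$. For bounded Borel $g$ supported in $[2,3]$, only $\rho\ge3$ contributes to (11), and we get
$$\lambda I_\alpha(\lambda)\int_3^\infty\rho^{\alpha+1}K_\alpha(\lambda\rho)\,\bar\nu_\rho(g)\,d\rho=\int_2^3g(s)e^{-\lambda s}ds.\tag{12}$$
Both sides are analytic on $\operatorname{Re}\lambda>0$, so (12) holds there.

Take $\lambda=1+i\xi$ and $g(s)=e^{i\xi s}1_{[2,3]}(s)$. The right side of (12) is then $c_0=\int_2^3e^{-s}ds>0$. As $\xi\to+\infty$, the large-argument expansions (NIST, equations 10.40.2 and 10.40.5) give, uniformly in $\rho\ge3$,
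$$\lambda I_\alpha(\lambda)K_\alpha(\lambda\rho)=\frac{e^{-\lambda(\rho-1)}}{2\sqrt\rho}\Big(1+i^{k-1}e^{-2\lambda}+O(1/\xi)\Big).$$
Let $\Pi$ be the image under $(\rho,s)\mapsto\rho-1-s$ of the finite positive measure
$$\tfrac12\rho^{(k-1)/2}e^{1-\rho}\,1_{[2,3]}(s)\,\bar\nu_\rho(ds)\,d\rho.$$
Then (12) becomes
$$\widehat\Pi(\xi)=\int e^{-i\xi b}\,\Pi(db)=\frac{c_0}{1+i^{k-1}e^{-2}e^{-2i\xi}}+o(1).$$
Expanding the geometric series and averaging yields
$$\Pi(\{2\})=\lim_{L\to\infty}\frac1L\int_0^Le^{2i\xi}\,\widehat\Pi(\xi)\,d\xi=-c_0e^{-2}\,i^{k-1}.$$
This must be real and nonnegative. Hence $i^{k-1}=-1$, that is, $k\equiv3\pmod4$. $\square$

**Proof of Lemma 5:**
Write $\sigma Z'=rU$, with $U$ uniform on the sphere in $\mathbb R^3$ and independent of $r$. Each coordinate of $U$ is uniform on $[-1,1]$. It therefore suffices to show that $E\,\Lambda_{R,\|h+rU\|}$ is uniform on $[0,r]$ for each fixed $r$. For $R=0$ this is the definition.

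For $R>0$, $\|h+rU\|$ has density $\rho/(2rR)$ on $[|r-R|,r+R]$. We need to show, for continuous $g$, that
$$\int_{|r-R|}^{r+R}\rho\,\Lambda_{R,\rho}(g)\,d\rho=2R\int_0^rg(s)\,ds.$$
Both sides are continuous in $r$ and vanish at $r=0$. For $r<R$, the derivative of the left side is $(R+r)g(r)+(R-r)g(r)=2Rg(r)$. For $r>R$ it is
$$(r+R)\Lambda_{R,r+R}(g)-(r-R)\Lambda_{R,r-R}(g),$$
which equals $2Rg(r)$ because all other terms in (5) cancel. $\square$

**Proof of Lemma 6:**
Let $O$ be the open set associated with $\phi_0$. Take a Whitney decomposition of $O\setminus N$ (Stein, 1970, Chapter VI). This is a family of closed cubes $Q_1,Q_2,\dots$ with disjoint interiors and union $O\setminus N$, locally finite in that set, with $\operatorname{diam}Q_i\le\operatorname{dist}(Q_i,N)$.

We set $\phi=\phi_0\exp(\sum_iv_i)$, where $v_i$ is smooth, compactly supported in the interior of $Q_i$, and bounded by $2^{-i}$. With $F=\log|\phi_0|$, we have $|w_\phi|=1/\|DF+Dv_i\|$ on $Q_i$ wherever the denominator is nonzero.

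We claim that $v_i$ can be chosen so that the image of Lebesgue measure on $Q_i$ under $t\mapsto(t,|w_\phi(t)|)$ is arbitrarily close to $\nu_t(ds)\,dt$ in the bounded Lipschitz metric. By the continuous mapping theorem, it suffices to approximate the law of $(t,1/s)$ by that of $(t,\|DF+Dv_i\|)$.

Cut $Q_i$ into boxes of diameter at most $\epsilon$ on which $DF$ varies by at most $\epsilon$. On one such box, let $p$ be a value of $DF$ of least norm. The law of $1/s$, averaged over the box, is concentrated on $[\|p\|,\infty)$. Approximate it within $\epsilon$ by a finitely supported law on that interval. Cut the box into smaller boxes with volumes proportional to the weights of this law. On the box belonging to the support point $b$, put
$$v_i(t)=\sqrt{b^2-\|p\|^2}\;\zeta(t)\,\psi(L\,u\cdot t)/L.$$
Here $u$ is a unit vector orthogonal to $p$. The smooth cutoff $\zeta$ is supported inside the box and equals one outside a fraction $\epsilon$ of it. The function $\psi$ is smooth and periodic, with $\psi'=\pm1$ outside a fraction $\epsilon$ of its period.

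For large $L$ we have $|v_i|\le2^{-i}$, and $\|DF+Dv_i\|$ is within $\epsilon$ of $b$ outside a fraction $3\epsilon$ of the box. Letting $\epsilon\to0$ proves the claim.

On cubes where $\nu_t$ is already the point mass at $|w_{\phi_0}(t)|$, take $v_i=0$. For $m\in M$, every cube meeting $B(m,r)$ lies in $B(m,2r)$. Hence $\phi=\phi_0$ near $M$, and $\phi$ is a formulation.

Let $\varphi_\sigma$ be the density of $\sigma Z$. Since $\operatorname{dist}(Q_i,N)>0$, the functions
$$(t,s)\mapsto\sigma^{-1}\varphi_\sigma(t-m)\,g(s/\sigma)$$
are bounded and Lipschitz on $Q_i\times[0,\infty)$, uniformly over the $m$, $\sigma$ and $g$ in the lemma. By the claim, a single choice of $v_i$ makes the contribution of $Q_i$ to the error at most $2^{-i}\sigma$ for all of them. The cubes cover almost all of $\mathbb R^d$, so summing over $i$ completes the proof. $\square$

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20.

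Andrews, D. W. K. (2012). Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica*, 84.

Ball, J. M. (1989). A version of the fundamental theorem for Young measures. In *PDEs and Continuum Models of Phase Transitions*. Springer.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Borodin, A. N. and Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd edition. Birkhäuser.

Breusch, T. S. and Schmidt, P. (1988). Alternative forms of the Wald test: How long is a piece of string? *Communications in Statistics: Theory and Methods*, 17.

Dacorogna, B. and Marcellini, P. (1999). *Implicit Partial Differential Equations*. Birkhäuser.

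David, G., Kenig, C., and Toro, T. (2001). Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant. *Communications on Pure and Applied Mathematics*, 54.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*, 37.

Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli*, 22.

Dufour, J.-M., Renault, E., and Zinde-Walsh, V. (2013). Wald tests when restrictions are locally singular. arXiv:1312.0569.

Glonek, G. F. V. (1993). On the behaviour of Wald statistics for the disjunction of two regular hypotheses. *Journal of the Royal Statistical Society B*, 55.

Gregory, A. W. and Veall, M. R. (1985). Formulating Wald tests of nonlinear restrictions. *Econometrica*, 53.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80.

Kasy, M. (2015). Uniformity and the delta method. arXiv:1507.05731.

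Kowalski, O. and Preiss, D. (1987). Besicovitch-type properties of measures and submanifolds. *Journal für die reine und angewandte Mathematik*, 379.

Lafontaine, F. and White, K. J. (1986). Obtaining any Wald statistic you want. *Economics Letters*, 21.

NIST. *Digital Library of Mathematical Functions*, Chapter 10.

Phillips, P. C. B. and Park, J. Y. (1988). On the formulation of Wald tests of nonlinear restrictions. *Econometrica*, 56.

Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7.

Reifenberg, E. R. (1960). Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Mathematica*, 104.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
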